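# SMALL STEPS IN THE ELLIPSOIDAL PROJECTION METHOD: MEMORY, RANDOM LIMITS AND FAILURE BEYOND THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks which dynamical system the ellipsoidal projection method of Baek and Ahn follows when its step size $\gamma$ is small. On bounded time intervals, and away from the zeros of its multiplier, the ellipsoidal steps are shown to follow a system with memory to within $O(\sqrt\gamma)$. In an explicit example the iterates have no limit as $\gamma\to0$, but converge in distribution to a random curve. We then construct, on every polytope of dimension at least three, a strongly monotone affine problem on which both versions of the method fail, for all small $\gamma$ and an open set of starting points. This disproves the published convergence theorem. On polygons without redundant constraints, we prove that the original version converges for every strongly monotone Lipschitz map and all small $\gamma$.

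## 1. Introduction

Let $K=\{x\in R^n\mid Ax\le b\}$, $n\ge2$, be bounded with nonempty interior, where $A$ has nonzero rows $a_1^T,\dots,a_m^T$. For a Lipschitz map $f:K\to R^n$, the problem $VI(K,f)$ asks for $x^*\in K$ with $-f(x^*)\in N_K(x^*)$, where
$$N_K(x)=\{w\mid w^T(x'-x)\le0\ \ \forall x'\in K\}.$$
If $f$ is strongly monotone, the solution is unique. The standard projection method, in the norm of a symmetric positive definite matrix $G$, then converges for every small step size $\gamma$ (see Dafermos [5]). As $\gamma\to0$, its iterates trace the projected dynamical system $G\dot x+f(x)\in-N_K(x)$ (Dupuis and Nagurney [7]).

Baek and Ahn [3] project instead onto an inscribed ellipsoid, whose radius is chosen so that the projection has a closed form. Put
$$s_i(x)=b_i-a_i^Tx,\qquad Q(x)=\sum_i\frac{a_ia_i^T}{s_i(x)^2},\qquad \alpha(x)=\sqrt{f(x)^TQ(x)^{-1}f(x)},$$
$$(1)\quad q(x)=x-\gamma G^{-1}f(x),\qquad y(x)=x-\gamma\,(G+\gamma\alpha(x)Q(x))^{-1}f(x).$$
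Their *original version* takes the *plain step* $x^{k+1}=q(x^k)$ if this point lies in $\mathrm{int}(K)$, and the *ellipsoidal step* $x^{k+1}=y(x^k)$ otherwise. Their *practical version* fixes $\gamma_0\in(0,1)$ and replaces the ellipsoidal step by
$$(2)\quad x^{k+1}=y+\gamma_0\bar t\,(q-y),\qquad \bar t=\max\{t\mid y+t(q-y)\in K\}.$$
They state that both versions converge for small $\gamma$ whenever $\nabla f$ is continuous and positive definite.

We ask what the method actually does as $\gamma\to0$. The answer involves the system
$$(3)\quad G\dot x+\alpha(x)\,\dot w+f(x)=0,\qquad w\in N_K(x).$$
The projected dynamical system leaves a facet when the multiplier of that facet turns negative. System (3) leaves only when the accumulated multiplier, weighted by $1/\alpha$, has returned to zero. We therefore call $w$ the *memory*. Our results are as follows.

* On any polytope, (3) is well posed while $\alpha>0$. Runs of ellipsoidal steps follow it to within $O(\sqrt\gamma)$ on bounded time intervals where $\alpha$ is bounded away from zero (Proposition 1).
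* At a transversal first contact with a facet, the initial memory of the original version is set by a fractional part involving $1/\gamma$ (Proposition 2). The limit can therefore be random, even for a nearest point problem.
* If $n\ge3$, then for every $K$ and $G$ some strongly monotone affine $f$ defeats both versions for all small $\gamma$, from a fixed open set of starting points (Propositions 3 and 5).
* If $n=2$ and no constraint is redundant, the original version converges for every strongly monotone $f$ and all small $\gamma$ (Proposition 4).

Thus, for a polytope described by its facets, the convergence claim of [3] for the original version holds exactly when $n=2$. The gap in [3] lies in its Lemmas 1 and 2, where the admissible $\gamma$ depends on the current iterate. We do not describe the limit motion through zeros of $\alpha$, and Propositions 3–5 do not need it.

For constant $\alpha$, system (3) is the continuous form of dual averaging (Nesterov [12]). For gradient maps it was obtained as a limit of barrier flows by Attouch, Bolte, Redont and Teboulle [1], which is the closest earlier work. Dual averaging converges on strongly monotone problems (Mertikopoulos and Zhou [9]), as do interior proximal methods (Auslender, Teboulle and Ben-Tiba [2]). The failure found here comes from the variation of $\alpha$, that is, from the closed-form multiplier itself.

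Convergence of other methods based on inscribed ellipsoids has been proved when there is an objective function (Tsuchiya [15], Monteiro and Wang [10], and Perakis and Zaretsky [13]). The counterexample of Mascarenhas [8] for linear programs uses long steps, whereas ours persists as the step tends to zero.

## 2. Structure of the ellipsoidal step

The substitution $x\to G^{1/2}x$, $f\to G^{-1/2}f$ reduces both versions to the case $G=I$ and preserves all our hypotheses. We assume $G=I$ from now on. We write $|\cdot|$ for the Euclidean norm and $D$ for the diameter of $K$. The letter $C$ denotes positive constants independent of $\gamma$ and of the iterates.

Fix $x\in\mathrm{int}(K)$ with $f(x)\ne0$, and put
$$H=(I+\gamma\alpha Q)^{-1},\quad d=y-x=-\gamma Hf,\quad u_i=a_i^Td/s_i,\quad \lambda_i=\alpha u_i/s_i .$$
Then
$$(4)\quad d+\gamma f+\gamma A^T\lambda=0,\qquad s_i(y)=(1-u_i)s_i(x),\qquad |d|\le\gamma|f|.$$
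Since $|d|^2+\gamma\alpha|u|^2=-\gamma f^Td\le\gamma\alpha|u|$, we have $|u|<1$. Hence $y\in\mathrm{int}(K)$, as was shown in [3].

For a set $J$ of linearly independent rows, possibly empty, let $P_J$ be the orthogonal projector onto $\ker A_J$. The first lemma is a form of a known identity for weighted least squares (Dikin [6], Ben-Tal and Teboulle [4], and Mutný, Dereziński and Krause [11]).

**Lemma 1** *We have $H=\sum_J\theta_JP_J$, where the weights $\theta_J$ sum to one and are proportional to $\det(A_JA_J^T)\prod_{i\in J}(\gamma\alpha/s_i^2)$. Moreover $|\lambda|\le C|f|$, with $C$ depending only on $A$.*

Proof: Let $Z=\mathrm{diag}(s_i^2/(\gamma\alpha))$ and $B=AA^T$. Since $Ad=\gamma Z\lambda$, (4) gives $\lambda=-(Z+B)^{-1}Af$. Woodbury's formula gives $H=I-A^T(Z+B)^{-1}A$.

The expansion $\det(Z+B)=\sum_J\det B_{JJ}\prod_{i\notin J}Z_{ii}$, over all subsets $J$, holds for every square matrix $B$. Differentiating in the entries of $B$ gives the same expansion for the adjugates, padded with zeros. If the rows in $J$ are dependent, then $\mathrm{adj}(B_{JJ})A_J=0$, because $A_J$ and $B_{JJ}$ have the same range. Hence, with the same padding,
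$$(5)\quad (Z+B)^{-1}A=\sum_{J\ \text{independent}}\theta_J\,B_{JJ}^{-1}A_J .$$
Both assertions follow. ■

For $x\in K$, let $S(x)=\mathrm{diag}(s_i(x))$ and $\|g\|_x=\min\{|S(x)\lambda|\mid A^T\lambda=g\}$. This is a seminorm in $g$, equal to $\sqrt{g^TQ(x)^{-1}g}$ at interior points. We extend $\alpha$ to $K$ by $\alpha(x)=\|f(x)\|_x$.

**Lemma 2** *The function $\alpha$ is Lipschitz on $K$. It vanishes exactly where $f(x)$ is orthogonal to the smallest face containing $x$.*

Proof: For interior $x$, the minimizer is $\lim_{\tau\downarrow0}(\tau S^2+B)^{-1}Ag$. Its norm is at most $C|g|$, since a convex combination (5) holds for every positive diagonal $Z$. Using this minimizer at any $x'\in K$ gives
$$\|g\|_{x'}\le\|g\|_x+C|g||x-x'|.$$
As an infimum of continuous functions, $\|g\|_x$ is upper semicontinuous in $x$. Its boundary values are therefore the limits of its interior values, and it is $C|g|$-Lipschitz on $K$. Together with $\|g\|_x\le C|g|$, this proves the first assertion. Finally, $\|g\|_x=0$ means that $g$ is a combination of the rows active at $x$. ■

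In particular, if $f$ is strongly monotone, then $\alpha$ has at most one zero in the relative interior of each face.

**Lemma 3** *(a) Let $\phi\not\equiv0$ be affine and nonnegative on $K$, and let $\phi_0$ be its least positive value at a vertex. If $x\in K$ and $\phi(x)\le\phi_0/2$, then there is $x'\in K$ with*
$$\phi(x')=0,\qquad |x'-x|\le D\phi(x)/\phi_0,\qquad s_i(x')\le2s_i(x)\quad\forall i.$$
*(b) If $\epsilon$ is small, $x\in K$, $\omega\in R^m$ and $|\min\{s_i(x),\omega_i\}|\le\epsilon$ for all $i$, then $(x,A^T\omega)$ is within $C\epsilon$ of the graph of $N_K$.*

Proof: (a) Write $x=(1-\tau)x'+\tau x''$, where $x'$ is a convex combination of the vertices at which $\phi=0$, and $x''$ of the others. Then $\tau\le\phi(x)/\phi_0\le1/2$.

(b) Let $J=\{i\mid\omega_i>\epsilon\}$. If $J$ is empty, use the point $(x,0)$. Otherwise apply (a) to $\sum_{i\in J}s_i$ and use $(x',\sum_{i\in J}\omega_ia_i)$. ■

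## 3. Limit dynamics of the ellipsoidal steps

A *solution* of (3) on $[0,T]$ is a Lipschitz pair $(x,w)$, with $\alpha(x(t))>0$, that satisfies (3) almost everywhere. Monotonicity of $N_K$ gives $\dot x^T\dot w\ge0$, and hence $|\dot x|\le|f(x)|$.

More generally, we call $(x,w)$ an *$\epsilon$-solution* if $x$ is a Lipschitz curve in $K$ of speed at most $\max|f|+1$, each $(x(t),w(t))$ is within $\epsilon$ of the graph of $N_K$, and
$$(6)\quad \Big|\,w(t)-w(0)+\int_0^t\frac{\dot x+f(x)}{\alpha(x)}\,\Big|\le\epsilon\qquad(0\le t\le T).$$

The constants in this section depend only on $A$, $b$, a lower bound $a>0$ for $\alpha$, and upper bounds for $T$, $\max|f|$ and the Lipschitz constant of $f$. It is essential that they do not depend on the size of $w$.

**Lemma 4** *Two $\epsilon$-solutions along which $\alpha\ge a$ satisfy $|x-\tilde x|+|w-\tilde w|\le C\eta$ on $[0,T]$, where $\eta=\epsilon+|x(0)-\tilde x(0)|+|w(0)-\tilde w(0)|$.*

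Proof: Put $\beta=1/\alpha(x)$, $\tilde\beta=1/\alpha(\tilde x)$ and $\Delta=x-\tilde x$. Integration by parts gives
$$\int_0^t(\beta\dot x-\tilde\beta\dot{\tilde x})=[\beta\Delta]_0^t-\int_0^t\dot\beta\,\Delta+\int_0^t(\beta-\tilde\beta)\dot{\tilde x}.$$
By Lemma 2, $|\dot\beta|\le C$ and $|\beta-\tilde\beta|\le C|\Delta|$. Subtracting the two relations (6), we get
$$|w-\tilde w+\beta\Delta|\le C\eta+C\int_0^t|\Delta|.$$
For two points on the graph of $N_K$, monotonicity gives $\beta|\Delta|\le|w-\tilde w+\beta\Delta|$. For our points the same inequality holds up to $C\epsilon$. Gronwall's inequality now bounds $\Delta$, and the last display bounds $w-\tilde w$. ■

The discrete memory is carried by the reciprocal slacks,
$$\omega_i(x)=\gamma/s_i(x),\qquad W(x)=A^T\omega(x).$$
Summing their increments is related to the ergodic argument of Tseng and Luo [14] for linear programs.

**Lemma 5** *Let $x^0,\dots,x^N\in\mathrm{int}(K)$ satisfy $N\gamma\le T$, $\alpha(x^k)\ge a$ and*
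$$(7)\quad x^{k+1}=y(x^k)+e^k,\qquad \sum_k|e^k|\le\gamma^2 .$$
*Let $x_\gamma$ be the piecewise linear curve with $x_\gamma(k\gamma)=x^k$. For small $\gamma$ there is $w_\gamma$, with $w_\gamma(0)=W(x^0)$, such that $(x_\gamma,w_\gamma)$ is a $C\sqrt\gamma$-solution on $[0,N\gamma]$. If all $e^k=0$, then $w_\gamma(k\gamma)=W(x^k)$.*

Proof: By Lemma 1, at each $x=x^k$,
$$(8)\quad u_i^2=\frac{\lambda_i\,a_i^Td}{\alpha}\le C\gamma,\qquad \omega_i(y)-\omega_i(x)=\frac{\gamma\lambda_i}{\alpha(1-u_i)}=\frac{\gamma\lambda_i}{\alpha}+O(\gamma^{3/2}).$$
Define
$$\tilde\omega^k=\omega(x^0)+\sum_{j<k}\big(\omega(y(x^j))-\omega(x^j)\big),\qquad w_\gamma(t)=A^T\tilde\omega^{\lfloor t/\gamma\rfloor}.$$
By (4) and (8), each increment of $w_\gamma$ equals $-(d+\gamma f)/\alpha+O(\gamma^{3/2})$. Summation gives (6) with $\epsilon=C\sqrt\gamma$.

By Lemma 3(b), it remains to show that $|\min\{s_i(x^k),\tilde\omega_i^k\}|\le2\sqrt\gamma$. By (8), the total variation of $\tilde\omega_i$ is at most a constant $V$. The function $\min\{\omega_i(x),2V+3\}$ is $(C/\gamma)$-Lipschitz in $x$. Its total variation along $x^0,y(x^0),x^1,y(x^1),\dots$ is therefore at most $V+O(\gamma)$, and the errors $e^k$ contribute only the $O(\gamma)$ term.

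If $\omega_i(x^0)\le V+2$, the truncation is never reached. Then $\tilde\omega_i^k=\gamma/s_i(x^k)+O(\gamma)$, and the claim follows from $\min\{s,\gamma/s\}\le\sqrt\gamma$. Otherwise $\tilde\omega_i^k\ge2$ and $\omega_i(x^k)\ge1$ throughout, so that $s_i(x^k)\le\gamma$. ■

**Proposition 1** *(a) For every $p\in K$ with $\alpha(p)>0$ and every $w_0\in N_K(p)$, system (3) has a unique solution starting at $(p,w_0)$. It continues for all time or until $\alpha(x(t))$ tends to zero.*

*(b) Let $(x,w)$ be an $\epsilon$-solution on $[0,T]$ along which $\alpha\ge a$. Let interior points $x^k$ satisfy (7) for $k\gamma\le T$. If*
$$\eta=\epsilon+\sqrt\gamma+|x^0-x(0)|+|W(x^0)-w(0)|\le1/C,$$
*then $|x^k-x(k\gamma)|\le C\eta$ for $k\gamma\le T$. If all $e^k=0$, then also $|W(x^k)-w(k\gamma)|\le C\eta$.*

Proof: (a) Uniqueness follows from Lemma 4. For existence, let $x^0$ minimize $\frac12|x-p-w_0|^2-\gamma\sum_i\log s_i(x)$, so that $x^0+W(x^0)=p+w_0$. By Lemma 3(b), $(x^0,W(x^0))$ is within $C\sqrt\gamma$ of the graph of $N_K$. By monotonicity it is then within $C\sqrt\gamma$ of $(p,w_0)$.

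The sequence $x^{k+1}=y(x^k)$ keeps $\alpha\ge\alpha(p)/2$ for a time proportional to $\alpha(p)$. During this time the linear interpolants of $x^k$ and $W(x^k)$ are uniformly Lipschitz, by (4) and (8). A subsequence converges uniformly as $\gamma\to0$, and its derivatives converge weakly. By Lemma 5 the limit is a solution. Repeating the construction gives the continuation.

(b) Let $N\le T/\gamma$ be the largest index such that $\alpha(x^k)\ge a/2$ for all $k\le N$. Lemmas 4 and 5 give the estimates for $k\le N$. They imply $\alpha(x^{N+1})\ge a-C\eta\ge a/2$, so $(N+1)\gamma>T$. ■

By Lemma 3(b), every interior $x^0$ has initial data for (3) within $C\sqrt\gamma$ of $(x^0,W(x^0))$. So every run of ellipsoidal steps is tracked with error $O(\sqrt\gamma)$, for bounded times and away from the zeros of $\alpha$. By (8), the radius $|u|$ of the ellipsoid is $O(\sqrt\gamma)$ there. The small radii feared in Section 6 of [3] do occur.

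## 4. Dependence of the limit on the step size

We now determine the memory with which the first run starts. Put $v_i(x)=-a_i^Tf(x)$. A plain step is taken exactly when $\omega_i(x)v_i(x)<1$ for all $i$. Accordingly, we call a pair $(x,w)$ *blocked* if there is no $\omega\ge0$ with
$$A^T\omega=w,\qquad \omega_is_i(x)=0,\qquad \omega_iv_i(x)\le1\quad\forall i.$$

Let $f$ be $C^1$ near $K$, and fix $x^0\in\mathrm{int}(K)$. Suppose that the solution $\hat x$ of $\dot x=-f(x)$, $\hat x(0)=x^0$, first meets the boundary at time $T_0$, at a point $p$. Suppose also that only constraint 1 is active at $p$, that $v=v_1(p)>0$, and that $\alpha(p)>0$.

For $\xi\in(0,1)$, let $x_\xi$ equal $\hat x$ on $[0,T_0]$ and continue as the solution of (3) with
$$w(T_0)=\frac{a_1}{\xi v}.$$
This solution is blocked initially, since $1/\xi>1$.

**Proposition 2** *Under these assumptions there is a constant $\xi_0$ with the following property. Let $\gamma\to0$ in such a way that the fractional part of $T_0/\gamma+\xi_0$ tends to $\xi\in(0,1)$. Suppose that the solution defining $x_\xi$ exists and is blocked on $[T_0,T]$. Then the iterates of the original version satisfy*
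$$\max_{k\gamma\le T}|x^k-x_\xi(k\gamma)|\to0 .$$

Proof: The plain steps are Euler steps. Let $\dot\zeta=-\nabla f(\hat x)\zeta-\frac12\ddot{\hat x}$ with $\zeta(0)=0$. The points $\hat x(k\gamma)+\gamma\zeta(k\gamma)$ satisfy Euler's recursion with defect $o(\gamma^2)$. Hence, until the first ellipsoidal step,
$$x^k=\hat x(k\gamma)+\gamma\zeta(k\gamma)+o(\gamma).$$
Let $l$ be the first index with $q(x^l)\notin\mathrm{int}(K)$. By transversality, $l\gamma\to T_0$ and $0<s_1(x^l)\le\gamma v_1(x^l)$. It follows that $l\gamma=T_0+O(\gamma)$ and
$$\frac{s_1(x^l)}{\gamma v}=\frac{T_0}{\gamma}-l+\xi_0+o(1),\qquad \xi_0=-\frac{a_1^T\zeta(T_0)}{v}.$$
The left side lies in $(0,1+o(1)]$, so it tends to $\xi$. Thus $(x^l,W(x^l))\to(p,a_1/(\xi v))$.

By Proposition 1(b), the sequence of ellipsoidal steps from $x^l$ converges to the stated solution, together with its memory. It remains to show that the original version takes these steps.

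Suppose that, for arbitrarily small $\gamma$, the test accepted a plain step at one of these points. The vectors $\omega(x^k)$ are bounded, by (8), and $\omega_i(x^k)s_i(x^k)=\gamma$. A limit of the vectors at the accepted points would show that the solution is not blocked at some time in $[T_0,T]$. This is a contradiction. ■

If $\gamma$ is drawn uniformly from $(0,\epsilon)$, then the density of $T_0/\gamma$ has total variation $2\epsilon/T_0$. The fractional part above therefore tends in distribution to the uniform law as $\epsilon\to0$. The next example shows that this randomness reaches the trajectory.

**Example 1** Let $f(x)=x-(2,1,1)^T$, $x^0=(-3,-1,\frac12)^T$ and
$$K=\{x\mid x_2\le0,\ \ x_1+x_2\le0,\ \ x_1\ge-4,\ \ x_2\ge-4,\ \ 0\le x_3\le1\}.$$
Take $a_1=(0,1,0)^T$ and $a_2=(1,1,0)^T$. Then $v_1=1$ on facet 1 and $v_2=3$ on facet 2. Along $x_\xi$ we have $x_3=1-e^{-t}/2$, so $\alpha>0$ at all times. Write $w=\omega_1a_1+\omega_2a_2$. The first contact is at $T_0=\log2$, and three phases follow.

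1. Until $t_1=\log\frac52$, the curve slides on facet 1 with $x_1=2-5e^{-t}$ and $\alpha\dot\omega_1=1$. Representing $f$ by $a_1$, $a_2$ and $(0,0,1)^T$ gives $\alpha^2\le(5/4)^2+(1/16)^2$. Hence $\omega_1(t_1)=1/\xi+I_0$, where $I_0>\log(1.25)/1.26>1/6$ does not depend on $\xi$.
2. The curve then stays on the edge $x_1=x_2=0$, with $\alpha\dot\omega_1=-1$ and $\alpha\dot\omega_2=2$. It leaves at the time $\tau(\xi)$ given by $\int_{t_1}^{\tau}dt/\alpha=1/\xi+I_0$.
3. Afterwards $(x_1,x_2)=\frac12(1-e^{\tau-t})(1,-1)$, $\omega_1=0$ and $\alpha\dot\omega_2=3/2$.

In the second phase,
$$\max\{\omega_1,3\omega_2\}\ge\tfrac67(\omega_1+\omega_2/2)=\tfrac67(1/\xi+I_0)>1.$$
In the other two phases the relevant $\omega_i$ increases. So the solution is blocked at all times, for every $\xi$.

The time $\tau(\xi)$ is continuous, strictly decreasing, and unbounded as $\xi\to0$. By Proposition 2, the interpolated iterates have no limit as $\gamma\to0$. For $\gamma$ uniform on $(0,\epsilon)$, they converge in distribution on bounded time intervals to $x_\xi$, with $\xi$ uniform on $(0,1)$. The projected dynamical system corresponds to $\tau=t_1$, which no $\xi$ produces.

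## 5. Convergence property

Along a solution of (3) we have $w^T\dot x=0$, and hence
$$\frac{d}{dt}\,\tfrac12|x-x^*|^2+\alpha\,\frac{d}{dt}\,w^T(x-x^*)=-f(x)^T(x-x^*).$$
For constant $\alpha$ and monotone $f$, this yields a Lyapunov function. If instead the memory is stored where $\alpha$ is small and spent where $\alpha$ is large, the distance to $x^*$ can grow. We first build such a cycle on an arbitrary polytope with $n\ge3$, and then turn to the plane.

Let $F$ be a two-dimensional face of $K$. Since $F\ne K$, it is the set of maximizers of $c^Tx$ for some unit vector $c$. Let $E$ be an edge of $F$ with unit direction $e_1$, and let $e_2$ be its inner unit normal in the plane of $F$. In the relative interior of $E$ the active rows span $e_1^\perp$, so
$$\|g\|_x=|g^Te_1|\,\ell(x),\qquad \ell(x)=\Big(\sum_{i:\,s_i(x)>0}\frac{(a_i^Te_1)^2}{s_i(x)^2}\Big)^{-1/2}.$$
The function $\ell$ is smooth and positive, and tends to zero at both ends of $E$. Its derivative along $e_1$ is therefore positive at some point $p_0$.

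Put $x^*=p_0+he_2$. Take $h>0$ so small that the closed disc of radius $4h$ about $x^*$, in the plane of $F$, meets the relative boundary of $F$ only in a segment of the relative interior of $E$ on which $\ell$ is strictly increasing. Define
$$X=e_1^T(x-x^*),\qquad Y=e_2^T(x-x^*),\qquad \phi(x)=c^T(x^*-x),$$
$$f_\delta(x)=-\nu c+Ye_1-Xe_2+\delta(x-x^*)\qquad(0\le\delta\le1).$$
For $\delta>0$ this affine map is strongly monotone, and $x^*$ solves $VI(K,f_\delta)$. Note that $|f_\delta+\nu c|\le2D$ on $K$.

Let $\phi_0$ be as in Lemma 3, let $\kappa=D/\phi_0$, and let $c_0\le1$ be the least nonzero value of $|P_Jc|$. We require $\nu\ge\max\{4D/c_0,\,4D\kappa\}$.

**Lemma 6** *There is $\rho\in(0,h/4)$ with the following property. Let $x(0)\in F$ satisfy $\big||x(0)-x^*|-2h\big|\le\rho$, and let $w(0)\in N_K(x(0))$ be arbitrary. Then the solution of (3) for $f_0$ reaches distance $2h+2\rho$ from $x^*$ within time $16$. Until then it stays in the compact set $\{x\in F\mid h\le|x-x^*|\le3h\}$, on which $\alpha>0$.*

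Proof: Positivity of $\alpha$ follows from Lemma 2. We construct the solution in the form $w=w^\perp-\mu e_2$, where $w^\perp$ is orthogonal to the plane of $F$, $\mu\ge0$, and $\mu=0$ off $E$. Every admissible $w(0)$ has this form. Let $\dot w^\perp=\nu c/\alpha$, and use two modes.

* *Sliding*, when $x\in E$ and either $\mu>0$ or $X<0$. Here $\dot X=h$, $\alpha=h\ell(X)$ and $d\mu/dX=-X/(h^2\ell(X))$.
* *Rotation*, otherwise. Here $(\dot X,\dot Y)=(-Y,X)$ and $\mu=0$.

Both modes satisfy the differential equation in (3). We check that $w^T(p-x)\le0$ for every vertex $p$ of $K$. This is clear for $p\in F$. For $p\notin F$ it holds initially, and since $w^T\dot x=0$,
$$\alpha\,\frac{d}{dt}\,w^T(p-x)\le-\nu\phi_0+D^2\le0 .$$

Rotation preserves $|x-x^*|$, and sliding with $X>0$ increases it. So, unless the target distance is reached earlier, the curve starts a slide from some $X=-X_0\le-h$, at distance at least $2h-\rho$ from $x^*$. When it reaches $X=X_0$, it is at that distance again, and
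$$\mu\ge\frac1{h^2}\int_0^{h}t\Big(\frac1{\ell(-t)}-\frac1{\ell(t)}\Big)dt>0 .$$
Since $d\mu/dX$ is bounded, the slide continues for a further length that is bounded below independently of $\rho$. For small $\rho$ it therefore reaches the target. The total time is at most $3+2\pi+6<16$. ■

Let $p_1=x^*+3he_2$. Choose $r\in(0,h/2)$ so that all slacks not vanishing on $F$ are positive on the closed ball of radius $2r$ about $p_1$.

**Lemma 7** *We can fix $\nu$ and a nonempty open set $U\subset\mathrm{int}(K)$ so that the following holds for both versions, all $\delta\in(0,1]$, all small $\gamma$ and all $x^0\in U$. There is an index $k_0$ such that $|x^k-p_1|\le r$ for $k\le k_0$, while $\phi(x^k)\le\gamma\nu$ and $q(x^k)\notin K$ for all $k\ge k_0$.*

Proof: For every $J$,
$$-c^TP_Jf_\delta\ge\nu|P_Jc|^2-2D|P_Jc|\ge\tfrac\nu2|P_Jc|^2 .$$
Lemma 1 therefore gives $\phi(x)-\phi(y)\ge\frac12\gamma\nu\,c^THc$. Also,
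$$(9)\quad \phi(q)=(1-\gamma\delta)\phi(x)-\gamma\nu .$$
Since $c^THc\le1$, the same lower bound on the decrease holds for $q$. It thus holds for the next iterate $x^+$ in either version.

Let $\phi=\phi(x)\le\phi_0/2$, and put $z=x'-x$ with $x'$ from Lemma 3(a). Then $c^Tz=\phi$, $|z|\le\kappa\phi$ and $z^TQz\le m$. The Cauchy–Schwarz inequality $\phi^2\le(c^THc)(z^TH^{-1}z)$ gives
$$(10)\quad \phi(x)-\phi(x^+)\ge\frac{\gamma\nu\phi^2}{2(\kappa^2\phi^2+m\gamma\alpha)} .$$

The ellipsoid of radius one about $x$ lies in $K$, so $\alpha\le\nu\phi+2D^2$. While $\phi>\gamma\nu$, the decrease in (10) is therefore at least $c_1\gamma\nu\phi^2/(\phi^2+\gamma)$, where $c_1>0$ depends only on $m$, $D$ and $\kappa$.

The function $\phi-\gamma/\phi$ is increasing and concave in $\phi$, so it drops by at least $c_1\gamma\nu$ in each such step. It exceeds $-1/\nu$ while $\phi>\gamma\nu$. Each step has length at most $2\gamma\nu$. Hence, up to the first index $k_0$ with $\phi\le\gamma\nu$, the iterates travel at most
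$$2(\phi(x^0)+1/\nu)/c_1+2\gamma\nu .$$
Take $\nu$ large, and let $U$ be the part of $\mathrm{int}(K)$ in a small open ball about $p_1$. This proves the first assertion. The others follow from (9) and the monotonicity of $\phi(x^k)$. ■

**Proposition 3** *Let $n\ge3$. For every $K$ and $G$ there are a strongly monotone affine map $f$, a nonempty open set $U\subset\mathrm{int}(K)$ and $\bar\gamma>0$ with the following property. For all $\gamma\le\bar\gamma$ and $x^0\in U$, the iterates of the original version never enter a fixed neighborhood of the solution.*

Proof: Take $f=f_\delta$, with $\nu$ and $U$ from Lemma 7 and with $\delta>0$ to be chosen. Suppose that $|x^l-x^*|<h/2$. Let $j<l$ be the last index before $l$ with $|x^j-x^*|\ge2h$. Then $j\ge k_0$ and $|x^j-x^*|=2h+O(\gamma)$, and all steps from $x^j$ on are ellipsoidal.

Let $J=\{i\mid s_i(x^j)\le\sqrt\gamma\}$, and apply Lemma 3(a) to $\phi+\sum_{i\in J}s_i$. This gives a point $x(0)\in F$ for which
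$$w(0)=\sum_{i\in J}\omega_i(x^j)a_i\in N_K(x(0)).$$
The pair $(x(0),w(0))$ is within $C\sqrt\gamma$ of $(x^j,W(x^j))$. Take the solution of Lemma 6 from these data.

Passing from $f_0$ to $f_\delta$ changes $f$ and $\alpha$ by $O(\delta)$. For small $\delta$, this solution is thus a $C\delta$-solution for $f_\delta$ along which $\alpha$ is bounded below. By Proposition 1(b), the iterates from $x^j$ follow it with error at most $C(\delta+\sqrt\gamma)$. The constant does not depend on $\delta$, $j$ or $w(0)$.

Fix $\delta$ and then $\bar\gamma$ so that this error is below $\rho/2$. The iterates then return to a distance greater than $2h$ from $x^*$ before they come within $h/2$ of it. This contradicts the choice of $j$ and $l$. ■

In the rest of this section $n=2$, each row of $A$ defines a different edge, and the original version is used. We scale the rows to unit length, which does not change (1). Let $f$ have Lipschitz constant $L$ and strong monotonicity modulus $\sigma>0$, and let $\gamma L\le1$.

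By Lemma 1, every step has the form
$$d=-\gamma\Big(\theta_\emptyset f+\sum_i\theta_iP_if\Big),$$
with nonnegative weights of sum at most one. In a plain step $\theta_\emptyset=1$, and in an ellipsoidal step $\theta_i/\theta_j=s_j^2/s_i^2$. The next lemma is Dikin's nondegeneracy argument [6].

**Lemma 8** *If the iterates converge, their limit is $x^*$.*

Proof: Let $\bar x$ be the limit. If there are infinitely many plain steps, then $f(\bar x)=0$. Otherwise (4) gives $A^T\lambda^k\to-f(\bar x)$, and $\lambda_i^k\to0$ for the rows inactive at $\bar x$. The active rows are independent, so $\lambda^k$ converges. A negative limit for an active row would make its slack eventually increasing, which is impossible. Hence $-f(\bar x)\in N_K(\bar x)$. ■

**Lemma 9** *Let $p\in K$ and $f(p)\ne0$. There is a ball $B_p$ about $p$, independent of $\gamma$, such that iterates which eventually stay in $B_p$ converge. If $p=x^*$, then iterates which enter a smaller ball, also independent of $\gamma$, stay in $B_p$.*

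Proof: Let $e=f(p)/|f(p)|$, and let $e'$ be a unit vector orthogonal to $e$. Put $\psi=e^T(x-p)$, $t=e'^T(x-p)$ and $g=e'^Tf$. Each projector $P\in\{I,P_1,\dots,P_m\}$ either equals $e'e'^T$ or satisfies $e^TPf(p)>0$. On a small ball $B_p$ we therefore have
$$d=-\gamma\theta g(x)e'+d',\qquad 0\le\theta\le1,\qquad |d'|\le C\big(\psi(x)-\psi(x+d)\big).$$
If the iterates stay in $B_p$, then $\psi(x^k)$ decreases to some $\bar\psi$, and $\sum|d'_k|<\infty$.

On the segment $K\cap\{\psi=\bar\psi\}$, the function $g$ is strictly increasing in $t$. Suppose that $t^k$ does not converge. Choose $\hat t$ strictly between its lower and upper limits, such that $g\ne0$ at the corresponding point of the segment. By symmetry, assume that $g>0$ there.

The iterates approach the segment, so for large $k$ we have $g(x^k)\ge l_k(t^k-\hat t)$ with some $l_k\in[0,L]$. Hence
$$(t^{k+1}-\hat t)_+\le(t^k-\hat t)_++|d'_k| .$$
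Since $t^k<\hat t$ infinitely often, $\limsup t^k\le\hat t$. This is a contradiction.

Now let $p=x^*$ and $z=x-x^*$. Then $\psi\ge0$, $|g|\le L|z|$ and $gt\ge\sigma|z|^2-L|z|\psi$. If $|t|\ge L\psi/\sigma$, these inequalities give $|t-\gamma\theta g|\le|t|$. Otherwise they give $|t-\gamma\theta g|\le3L\psi/\sigma$. So the function $\max\{|t|,3L\psi/\sigma\}+C\psi$ does not increase in a step from $B_p$. It is comparable to $|z|$ on $K$, which proves the last assertion. ■

With $z=x-x^*$, we call a projector $P$ *good* at $x$ if $z^TPf(x)\ge\sigma|z|^2/2$. The identity is good because $z^Tf\ge\sigma|z|^2$. For the other projectors,
$$(11)\quad z^TP_if=z^Tf+v_i(x)\,(s_i(x^*)-s_i(x)).$$

**Lemma 10** *Suppose that $|f(x)|\le M|z|$, and that $s_i(x)\ge\epsilon|z|$ whenever $P_i$ is not good. If $\gamma$ is below a threshold depending only on $M$, $\epsilon$, $\sigma$ and $m$, then*
$$|z+d|\le|z|-\frac{\sigma}{16M}|d| .$$

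Proof: In an ellipsoidal step, some $j$ has $0<s_j\le\gamma v_j\le\gamma M|z|$. By (11), $P_j$ is good for small $\gamma$. Each projector that is not good has weight at most $(\gamma M/\epsilon)^2\theta_j$.

Let $\Theta$ be the total weight of the good projectors. For small $\gamma$, both kinds of step satisfy
$$-z^Td\ge\gamma\Theta\sigma|z|^2/4,\qquad |d|\le2\gamma\Theta M|z| .$$
Together with $|d|\le\gamma M|z|$, this gives $|z+d|^2\le|z|^2-\frac{\sigma}{8M}|z||d|$ for small $\gamma$. The claim follows. ■

**Proposition 4** *Let $K$ be a polygon described without redundant constraints, and let $f$ be Lipschitz and strongly monotone. There is $\bar\gamma>0$ such that the original version converges to $x^*$ for all $\gamma\le\bar\gamma$ and all $x^0\in\mathrm{int}(K)$.*

Proof: We first show that iterates entering a fixed ball about $x^*$ converge to $x^*$. If $f(x^*)\ne0$, this follows from Lemmas 8 and 9.

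If $f(x^*)=0$, take $M=L$ and $\epsilon=\sigma/(2L)$. By (11), a row that is active at $x^*$ and has $s_i\le\epsilon|z|$ gives a good projector. The inactive rows have $s_i\ge\epsilon|z|$ near $x^*$. By Lemma 10 the iterates stay near $x^*$ and travel a finite distance, so Lemma 8 applies.

Let $R$ be the radius of such a ball. We have $f(p)\ne0$ at every vertex $p\ne x^*$. Decrease $R$ so that the $R$-balls about these vertices are disjoint and lie in the balls $B_p$. Suppose that the iterates never come within $R$ of $x^*$. By Lemma 8, they do not converge.

Put $M=\max|f|/R$, and fix $\rho\in(0,R/3)$ with $3\rho<\frac{\sigma}{16M}(R-2\rho)$. Outside the $\rho$-balls about the vertices, the second smallest slack is bounded below. In an ellipsoidal step from such a point, the smallest slack is, for small $\gamma$, that of the violated row, whose projector is good by (11). So for small $\gamma$ the conclusion of Lemma 10 holds at every iterate outside the $\rho$-balls. We may also assume that every step is shorter than $\rho$.

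The iterates must visit the $\rho$-balls infinitely often, since otherwise they would travel a finite distance. After a visit to the $\rho$-ball about $p$, they leave its $R$-ball, by Lemma 9. Let $p'$ be the vertex whose $\rho$-ball they visit next. On the way they travel at least $R-2\rho$ by steps to which Lemma 10 applies. Hence
$$|p'-x^*|\le|p-x^*|+3\rho-\frac{\sigma}{16M}(R-2\rho)<|p-x^*| .$$
This cannot be repeated indefinitely among finitely many vertices. ■

## 6. The practical version

The additional move in (2) was introduced in [3] as a safeguard against small radii. On the problem of Proposition 3 it soon becomes negligible and remains so.

**Proposition 5** *For every $\gamma_0\in(0,1)$, Proposition 3 also holds for the practical version, with the same $f$ and $U$ and a possibly smaller $\bar\gamma$.*

Proof: We use the notation of Lemma 7. In a step (2), a row $i$ that determines $\bar t$ has $s_i(q)\le0$ and $s_i(x^+)=(1-\gamma_0)s_i(y)$. For each row active on all of $F$,
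$$(12)\quad s_i(q)=(1-\gamma\delta)s_i(x)-\gamma\nu\,a_i^Tc .$$
Let $J_+$ be the set of these rows with $a_i^Tc>0$.

Consider the $N=\lceil\gamma^{-1/2}\rceil$ steps after $k_0$. For small $\gamma$, the points $x^k$ and $q(x^k)$ stay within $2r$ of $p_1$, so every row that determines $\bar t$ lies in $J_+$. By Lemma 2, $\alpha$ is bounded below on the part of $K$ in this ball. By (8) and (12), each slack in $J_+$ grows by a factor of at most $1+C\sqrt\gamma$ per step. Some $j\in J_+$ determines $\bar t$ at least $N/m$ times. For small $\gamma$, therefore,
$$s_j(x^{k_0+N})\le C(1-\gamma_0)^{N/m}\le\gamma^4 .$$

Now consider any later step. By (12), $s_j(x^+)\le\max\{s_j(y),s_j(x)\}$. Also,
$$\frac1{s_j(y)}\ge\frac{1+u_j}{s_j(x)}=\frac1{s_j(x)}+\frac{\lambda_j}{\alpha}.$$
By Lemma 1, $1/s_j$ decreases by at most $C/\alpha$.

With $z$ as in the proof of Lemma 7,
$$\sqrt m\,\alpha\ge-f^Tz\ge(\nu-2D\kappa)\phi\ge\nu\phi/2 .$$
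Thus $\phi^2\le\gamma\nu\phi\le2\sqrt m\,\gamma\alpha$, and (10) shows that $1/\phi$ increases by at least $1/(C\alpha)$. Consequently $1/s_j+C'/\phi$ is nondecreasing for a suitable constant $C'$. It follows that
$$\min\{s_j(x^k),\phi(x^k)\}\le C\gamma^4\qquad(k\ge k_0+N).$$

Whichever of these two affine functions is smaller at $x^k$ is at most $C\gamma^4$ at $y(x^k)$. By (9) and (12), it is at most $-\gamma/C$ at $q(x^k)$. Both functions are nonnegative on $K$, so $\bar t\le C\gamma^3$ and $|x^{k+1}-y(x^k)|\le C\gamma^4$.

Hence (7) holds on every time window of length $16$ after index $k_0+N$. Up to that index, the iterates are farther than $2h$ from $x^*$. The proof of Proposition 3 now applies, because Proposition 1(b) allows the errors in (7). ■

## References

[1] Attouch, H., Bolte, J., Redont, P. and Teboulle, M., "Singular Riemannian barrier methods and gradient-projection dynamical systems for constrained optimization", *Optimization*, Vol. 53 (2004) 435-454.

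[2] Auslender, A., Teboulle, M. and Ben-Tiba, S., "A logarithmic-quadratic proximal method for variational inequalities", *Computational Optimization and Applications*, Vol. 12 (1999) 31-40.

[3] Baek, S. and Ahn, B., "An ellipsoidal projection method for variational inequality problems over a polyhedral set" (received 1993, revised 1994).

[4] Ben-Tal, A. and Teboulle, M., "A geometric property of the least squares solution of linear equations", *Linear Algebra and its Applications*, Vol. 139 (1990) 165-170.

[5] Dafermos, S., "An iterative scheme for variational inequalities", *Mathematical Programming*, Vol. 26 (1983) 40-47.

[6] Dikin, I.I., "On the speed of an iterative process", *Upravlyaemye Sistemy*, Vol. 12 (1974) 54-60.

[7] Dupuis, P. and Nagurney, A., "Dynamical systems and variational inequalities", *Annals of Operations Research*, Vol. 44 (1993) 9-42.

[8] Mascarenhas, W.F., "The affine scaling algorithm fails for stepsize 0.999", *SIAM Journal on Optimization*, Vol. 7 (1997) 34-46.

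[9] Mertikopoulos, P. and Zhou, Z., "Learning in games with continuous action sets and unknown payoff functions", *Mathematical Programming*, Vol. 173 (2019) 465-507.

[10] Monteiro, R.D.C. and Wang, Y., "Trust region affine scaling algorithms for linearly constrained convex and concave programs", *Mathematical Programming*, Vol. 80 (1998) 283-313.

[11] Mutný, M., Dereziński, M. and Krause, A., "Convergence analysis of block coordinate algorithms with determinantal sampling", *Proceedings of AISTATS* (2020).

[12] Nesterov, Yu., "Primal-dual subgradient methods for convex problems", *Mathematical Programming*, Vol. 120 (2009) 221-259.

[13] Perakis, G. and Zaretsky, M., "On the efficient solution of variational inequalities; complexity and computational efficiency", Working Paper OR 360-02, MIT Operations Research Center (2002).

[14] Tseng, P. and Luo, Z.-Q., "On the convergence of the affine-scaling algorithm", *Mathematical Programming*, Vol. 56 (1992) 301-319.

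[15] Tsuchiya, T., "Global convergence of the affine scaling methods for degenerate linear programming problems", *Mathematical Programming*, Vol. 52 (1991) 377-404.
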